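\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\lb}{\underline b}
\newcommand{\eps}{\varepsilon}

\title{Anchors in Flexible Learning via Noise Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the noise-reduction model of Achim and Ozbek (2025), some optimal experiment has uniform noise, with a width that may depend on the state. We ask how it depends on the state. We consider additive noise, widths between two positive bounds, and a noise cost with a continuous, strictly negative slope. If the prior is atomless, no constant width strictly between the bounds is optimal, for any continuous payoff and compact action set. Optimal experiments instead display \emph{anchors}: signals at which the noise intervals of a positive mass of states end. With finitely many actions, almost every state either uses an extreme width or has noise that reaches exactly to one of countably many decision boundaries. In smooth problems, there is an anchor on every sufficiently long stretch of states on which the prior is diffuse, the bounds are slack, and the experiment has monotone likelihood ratios. Under quadratic loss and a uniform prior, the decision rule jumps on each such stretch.
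\end{abstract}

\section{Introduction}

Economic models often give an agent a signal equal to the state plus independent noise. The theory of costly learning asks whether an agent who could design her signal would choose one of this kind. Achim and Ozbek (2025) study the question when the cost of an experiment is the expectation of a function of the realized noise. Their \emph{uniform dominance principle} says that the agent loses nothing by using noise that is uniform on an interval $[-\delta(\theta),\delta(\theta)]$ in each state $\theta$. They propose this as a foundation for uniform noise in global games and in econometrics.

The principle determines the shape of the noise in each state, but leaves the function $\delta$ open. Applications usually take $\delta$ to be constant. One might expect this to be optimal at least when no state is special, as with quadratic loss and a flat prior. More generally, one might expect $\delta$ to vary slowly when the primitives do.

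We show that both expectations fail. Throughout, noise is additive, $\delta$ lies between two positive bounds, and the noise cost has a continuous, strictly negative slope away from zero. Our first result is that, with an atomless prior, an interior constant noise-level is \emph{never} optimal (Theorem \ref{thm:inv}). The payoff need only be continuous. The reason is Blackwell monotonicity, the axiom that makes the noise cost decreasing. It also makes the cost of uniform noise concave in the precision $1/\delta$. The agent can then save cost by letting $\delta$ oscillate, and she can time the oscillation so that the loss of information is negligible in comparison.

Our main contribution is to describe what appears instead. Call a signal $z$ an \emph{anchor} if $\delta(\theta)=|\theta-z|$ for a positive mass of states. In those states the agent reduces noise just enough to keep the signal on the correct side of $z$. The \emph{anchoring principle} (Theorem \ref{thm:anchor}) concerns smooth problems. It finds an anchor on every sufficiently long stretch of states where the prior is diffuse, the bounds are slack, and the experiment has monotone likelihood ratios. With finitely many actions, no smoothness or monotonicity is needed: almost every state with an interior noise-level is anchored at a point where the decision changes (Theorem \ref{thm:finite}).

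We illustrate the results with a buyer who learns about quality and with a forecaster who faces quadratic loss and a flat prior. For the forecaster we compute the exact second variation, which shows that the sign of the slope of the noise cost decides whether constant noise is stable. With a linear noise cost, an explicit anchored experiment lowers her mean squared error by almost seven percent at no extra cost.

\subsection*{Related Literature}

Achim and Ozbek (2025) is the closest work. The cost function and the reduction to uniform noise are theirs. They give a necessary condition for $\delta(\theta)$ that holds the decision rule fixed and uses Clarke derivatives to allow for kinks. We show that, at an interior optimum, kinks matter only at anchors, and that with finitely many actions they are the rule. Our arguments vary the experiment and the decision rule together.

Coarse behavior is familiar from rational inattention (Sims, 2003). Jung, Kim, Mat\v ejka and Sims (2019) give conditions under which entropy costs lead to discrete actions. Kleiner, Moldovanu, Strack and Whitmeyer (2024) derive categorization from limits on acquiring or storing information. Stapmanns et al.\ (2025) find that concave input costs make the capacity-achieving input of a uniform-noise channel discrete. There the width of the noise is fixed and the input is chosen, whereas here the prior is fixed and the width is chosen.

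H\'ebert and Woodford (2021) and Zhang (2026) obtain smooth responses from Fisher-information costs. Morris and Yang (2022) show that the ability to discriminate sharply between nearby states governs whether the selection of Carlsson and van Damme (1993) survives endogenous learning. Anchors are a form of sharp discrimination, although we do not analyze games.

Our perturbation is suggested by the view of uniform noise as a randomly shifted partition, known from dithered quantization (Gray and Stockham, 1993). Lemma \ref{lm:free} is in the spirit of envelope theorems showing that an optimum avoids convex kinks (Clausen and Strub, 2020).

\section{Model}

A decision-maker chooses an action from a compact metric space $\A$. Her payoff $u(\theta,a)$ is continuous on $\R\times\A$, and the state $\theta$ has prior $F$. We assume that $\bar u(\theta)=1+\max_a|u(\theta,a)|$ is $F$-integrable. All functions below are Borel.

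\subsection{Experiments}

The signal is $s=\theta+x$, where the noise $x$ has distribution $P_\theta$. Let $H_t$ be the uniform distribution on $[-t,t]$, and call $t$ its \emph{noise-level}. By Khintchine's theorem, the distributions with a symmetric unimodal density are the mixtures of the $H_t$, $t>0$. We fix $0<\lb<b<\infty$ and allow all experiments of the form
\[
P_\theta=\int H_t\,m_\theta(dt),
\]
where $m_\theta$ is a probability kernel on $[\lb,b]$. The experiment is \emph{state-invariant} if $m_\theta$ does not depend on $\theta$. It is \emph{uniform} if $P_\theta=H_{\delta(\theta)}$, in which case we denote it by $\delta$. The signal in state $\theta$ then ranges between the \emph{endpoints}
\[
l(\theta)=\theta-\delta(\theta),\qquad r(\theta)=\theta+\delta(\theta).
\]
We say that $\delta$ is \emph{interior} on a set of states if $\lb<\delta<b$ there. It is \emph{monotone} on an interval if $l$ and $r$ are nondecreasing there. This is the monotone likelihood ratio property, and it is equivalent to $\delta$ being $1$-Lipschitz.

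\subsection{Costs of information}

Following Achim and Ozbek (2025), the cost of an experiment is $\iint c(x)\,dP_\theta(x)\,dF(\theta)$. Their Blackwell-monotonicity axiom makes $c$ strictly decreasing in $|x|$. We use a differentiable version of this property.

\begin{assumption}\label{ass:c}
The function $c$ is even and continuous. On $(0,\infty)$ it is continuously differentiable, with $c'<0$.
\end{assumption}

Assumption \ref{ass:c} is maintained except in Proposition \ref{prop:flat}. The cost of $H_t$ is $C(t)=\frac1t\int_0^tc(x)\,dx$. Since $tC(t)$ is strictly concave in $t$, this cost is strictly concave in $1/t$.

The upper bound $b$ is theirs, and the lower bound $\lb$ is our addition. If $c(0)-C(b)>\sup_{\theta,a,a'}[u(\theta,a)-u(\theta,a')]$, a small enough lower bound excludes nothing of value, because levels near zero are worse than $b$ in every state.

\subsection{Benefits of information}

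For a decision rule $\psi:\R\to\A$, write $w(\theta,s)=u(\theta,\psi(s))$. The net payoff from level $t$ in state $\theta$ is
\[
W_\psi(\theta,t)=\frac1{2t}\int_{\theta-t}^{\theta+t}w(\theta,s)\,ds-C(t),
\]
which is continuous in $(\theta,t)$. Put $V_F(P,\psi)=\iint W_\psi(\theta,t)\,m_\theta(dt)\,dF(\theta)$ and $V_F(P)=\max_\psi V_F(P,\psi)$. An experiment is \emph{optimal} if it maximizes $V_F(P)$.

For a uniform experiment, let $\mu(d\theta)=dF(\theta)/(2\delta(\theta))$ and
\[
M(s,a)=\int\mathbf 1\{l(\theta)\le s<r(\theta)\}\,u(\theta,a)\,\mu(d\theta),\qquad A(s)=\arg\max_aM(s,a).
\]
The gross benefit of $\psi$ is $\int M(s,\psi(s))\,ds$. We call $(\delta,\psi)$ an \emph{optimal pair} if $\delta$ is optimal and $\psi(s)\in A(s)$ for all $s$.

\begin{definition}
A signal $z$ is an \emph{anchor} if the set $\{\theta:\delta(\theta)=|\theta-z|\}$ has positive prior probability. A \emph{boundary} is an anchor at which $\psi$ is discontinuous. A state is \emph{free} if its noise-level is interior and neither of its endpoints is a boundary.
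\end{definition}

Anchors are the atoms of the distributions of $l$ and $r$, so there are at most countably many.

\section{Optimal Experiments}

We first establish existence and a first-order condition. We then rule out constant noise, prove the anchoring principle, and characterize the optimum for finitely many actions. The proofs of the lemmas, theorems, corollary and proposition are in the Appendix.

\subsection{Existence of an Optimal Experiment}

\begin{lemma}\label{lm:exist}
An optimal pair exists. For any optimal pair $(\delta,\psi)$, the level $\delta(\theta)$ maximizes $W_\psi(\theta,\cdot)$ for $F$-almost every $\theta$.
\end{lemma}

An optimal rule may be very irregular. The next lemma says that, at almost every free state, this irregularity does not affect payoffs at the endpoints.

\begin{lemma}\label{lm:free}
Let $(\delta,\psi)$ be an optimal pair. For $F$-almost every free state $\theta$, the function $w(\theta,\cdot)$ is continuous at $l(\theta)$ and at $r(\theta)$, and
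\begin{equation}\label{eq:foc}
w(\theta,l(\theta))+w(\theta,r(\theta))=2W_\psi(\theta,\delta(\theta))+2c(\delta(\theta)).
\end{equation}
\end{lemma}

The idea is that a small group of states can move its endpoints and carry a favorable tie-breaking rule along with them. Away from anchors, changing the rule in this way costs nothing to first order.

\subsection{Anchoring Principle}

\begin{theorem}\label{thm:inv}
Suppose $F$ is atomless. If a state-invariant experiment is optimal, then it is a mixture of $H_{\lb}$ and $H_b$. In particular, no interior constant noise-level is optimal.
\end{theorem}

The proof also shows that this is not an effect of the bounds. If $c$ is bounded and all levels in $(0,\infty)$ are allowed, then no state-invariant experiment is optimal.

To see the mechanism, start from a constant level $t$ and relabel each signal $s$ as $s+\eps\xi(s)$, where $\xi(s+2t)=-\xi(s)$. The two endpoints of every noise interval move by opposite amounts. The interval therefore stays centered at its state, and the new experiment is feasible. Concavity in precision yields a gain of order $\eps^2$. All other terms of that order can be made negligible by letting $\xi$ vary on a fine scale.

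A version of this argument applies wherever both endpoints increase strictly with the state. To localize it we need some smoothness. For a compact interval $I$, let $I^\partial$ be the set of its points that lie within $6b$ of one of its ends.

\begin{assumption}\label{ass:smooth}
On $I$, the prior has a positive, twice continuously differentiable density $f$. The derivatives $u_\theta$ and $u_{\theta\theta}$ exist and are continuous on $I\times\A$. Moreover, $|u|,|u_\theta|,|u_{\theta\theta}|\le K$ at $(\theta,a)$ whenever $\theta\in I$ and $a$ is optimal for some belief supported on $[\theta-2b,\theta+2b]$.
\end{assumption}

\begin{theorem}[Anchoring Principle]\label{thm:anchor}
There is a constant $\Lambda\ge1$, depending only on $K$, $c$, $\lb$ and $b$, with the following property. Let $I$ satisfy Assumption \ref{ass:smooth} and
\begin{equation}\label{eq:long}
F(I)>\Lambda\int_{I^\partial}\bigl(f+|f'|+|f''|\bigr)\,d\theta .
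\end{equation}
If an optimal $\delta$ is interior and monotone on $I$, then there are a signal $z$ and a nondegenerate interval $J\subset I$ such that $\delta(\theta)=|\theta-z|$ for all $\theta\in J$.
\end{theorem}

Condition \eqref{eq:long} asks that $I$ be long relative to the noise and that the prior be diffuse on it. If $f$ is constant on $I$, it holds as soon as $|I|>12b\Lambda$. On such an interval, \emph{every} optimal $\delta$ either touches a bound or satisfies $|\delta(\theta)-\delta(\theta')|\ge|\theta-\theta'|$ for some $\theta\ne\theta'$. Making the primitives flatter does not make an interior noise-level flat.

\begin{corollary}\label{cor:jump}
Let $u(\theta,a)=-(\theta-a)^2$, and let $F$ be uniform on $\A=[-N,N]$. There is a length $L$, depending only on $c$, $\lb$ and $b$, such that the following holds for every optimal pair. On each subinterval of $[-N,N]$ of length $L$ on which $\delta$ is interior and monotone, $\psi$ has an upward jump.
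\end{corollary}

We do not claim that optimal experiments are always interior or monotone. With a continuum of actions, Theorem \ref{thm:anchor} leaves open their form on stretches where one of these properties fails.

\subsection{Characterization}

With finitely many actions, we can describe the noise-level in almost every state, for any prior.

\begin{theorem}\label{thm:finite}
Suppose $\A$ is finite, and let $(\delta,\psi)$ be an optimal pair. For $F$-almost every $\theta$, either $(i)$ $\delta(\theta)\in\{\lb,b\}$, or $(ii)$ $\delta(\theta)=|\theta-z|$ for one of the countably many boundaries $z$.
\end{theorem}

Up to a null set, the states thus split into countably many sets, on each of which $\delta$ is affine with slope $-1$, $0$ or $1$. Payoffs and costs determine where the boundaries lie and which states use them. They have no other effect on the slope.

\begin{example}[A buyer]
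Let $\A=\{0,1\}$ and $u(\theta,a)=a\theta$, where $\theta$ is quality net of price. Let $F$ be symmetric, with $|\theta|\ge\lb$ almost surely. Suppose that $c$ is convex on $\R_+$ and that $2|C'(\lb)|\le(\lb/b)^2$. For instance, take $c(x)=\kappa e^{-|x|}$ with $\kappa>0$ small. Then it is optimal to choose $\delta(\theta)=\min\{|\theta|,b\}$ and to buy when $s\ge0$.

To verify this, pair the states $\theta>0$ and $-\theta$. Let their levels be $t_1$ and $t_2$, with mean $\bar t$. Their signal intervals overlap in length
\[
2\min\{(\bar t-\theta)_+,t_1,t_2\}\ge2(\lb/b)(\bar t-\theta)_+ .
\]
Each signal in the overlap causes a loss of $\theta$ in one of the two states, and it has density at least $1/(2b)$ in both. So the two losses sum to at least $(\lb/b)^2(\bar t-\theta)_+$. Since $C$ is convex and decreasing, the cost saved relative to $2C(\min\{\theta,b\})$ is at most $2|C'(\lb)|(\bar t-\theta)_+$. The proposed policy makes no errors, so it is optimal.

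If $F$ is supported on two points $\pm\theta$ with $\lb<\theta<b$, the optimal level is constant and interior. Theorem \ref{thm:inv} therefore needs an atomless prior.
\end{example}

We finally consider the setting that seems most favorable to constant noise. Take the problem of Corollary \ref{cor:jump} and a periodic $\delta$. Let $\bar V(\delta)$ be the limit of $V_F(\delta)$ as $N\to\infty$. Then $\bar V(t)=-t^2/3-C(t)$ for a constant level $t$. For this result only, we allow $c'$ to have either sign.

\begin{proposition}\label{prop:flat}
Let $c$ be even and continuous, and continuously differentiable on $(0,\infty)$. Suppose $t\in(\lb,b)$ satisfies $2t/3+C'(t)=0$. For a smooth, real, periodic function $\eta(\theta)=\sum_k\eta_ke^{ik\theta}$,
\[
\bar V(t+\eps\eta)-\bar V(t)=\eps^2\sum_k|\eta_k|^2\Bigl[\varphi(kt)^2-1-\frac{c'(t)}{2t}\Bigr]+o(\eps^2),
\]
where $\varphi(y)=\sin y-\int_0^1x\sin(xy)\,dx$. The second-order term is negative for all nonzero $\eta$, of all periods, if and only if $c'(t)\ge0$.
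\end{proposition}

So constant noise passes the second-order test exactly when Assumption \ref{ass:c} fails at $t$. The gain from abandoning it need not be small.

\begin{example}[A forecaster]
Let $c(x)=c(0)-|x|$ on $[-b,b]$, with $\lb<1/2$ and $b>1$. The best constant level is $3/4$, and its mean squared error is $3/16=0.1875$. Let $n(y)$ be the integer nearest to $y$, and consider
\[
\delta(\theta)=\tfrac12+|\theta-n(\theta)|,\qquad\psi(s)=\tfrac12\bigl(s+n(s)\bigr).
\]
Every half-integer is a boundary. The mean noise-level is again $3/4$ and $C$ is affine, so the cost is unchanged. For $\theta\in[0,\frac12]$ the signal is uniform on $[-\frac12,\frac12+2\theta]$. Integrating, the mean squared error is
\[
2\int_0^{1/2}\frac{\frac1{48}+\frac98\theta-\frac12\theta^2+\frac23\theta^3}{1+2\theta}\,d\theta=\frac{25}{36}-\frac34\ln2\approx0.1746 .
\]
We do not claim that this policy is optimal. It sorts the signal into a category and then shrinks the forecast toward the center of that category, as in the model of Huttenlocher, Hedges and Duncan (1991). Here nothing in the prior or the payoff singles out the categories.
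\end{example}

\appendix
\section{Proofs}

Measurable selections of maximizers exist by the measurable maximum theorem (Aliprantis and Border, 2006, Theorem 18.19). We omit the argument $\theta$ from $\delta$, $l$ and $r$ when it is clear. For any rule $\psi$ and any levels $t$ and $t+e$, the definition of $W_\psi$ gives
\begin{equation}\label{eq:widen}
W_\psi(\theta,t+e)-W_\psi(\theta,t)=\frac{\int_t^{t+e}\bigl[w(\theta,\theta+x)+w(\theta,\theta-x)-2c(x)-2W_\psi(\theta,t)\bigr]dx}{2(t+e)} .
\end{equation}

\begin{proof}[\textup{\textbf{Proof of Lemma \ref{lm:exist}}}]
For every $P$ and $\psi$ we have $V_F(P,\psi)\le\int\max_tW_\psi(\theta,t)\,dF$. A measurable selection of maximizers attains this bound. This is the uniform dominance principle, and it implies the second claim.

For existence, take rules $\psi_n$ along which the bound tends to its supremum. We use the compactness of relaxed controls (Warga, 1972, Chapter IV). Along a subsequence, there is a probability kernel $\lambda_s$ on $\A$ such that
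\[
\int_Bg(\psi_n(s))\,ds\to\int_B\int g\,d\lambda_s\,ds
\]
for all bounded intervals $B$ and all continuous $g$. Hence $W_{\psi_n}\to W_\lambda$ pointwise, where $W_\lambda$ is the net payoff of the randomized rule $\lambda$. By \eqref{eq:widen}, the functions $W_{\psi_n}(\theta,\cdot)$ have a common Lipschitz constant, so the convergence is uniform in $t$.

By dominated convergence, $\int\max_tW_\lambda\,dF$ equals the supremum. Let $\delta$ be a measurable maximizer of $W_\lambda(\theta,\cdot)$. Given $\delta$, a selection $\psi$ from $A$ does at least as well as $\lambda$. So $(\delta,\psi)$ is an optimal pair.
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Lemma \ref{lm:free}}}]
Define the finite measure $\nu(B)=\int\bar u\,[\mathbf 1_B(l)+\mathbf 1_B(r)]\,d\mu$. Its atoms are the anchors, and
\begin{equation}\label{eq:bv}
\max_a|M(s',a)-M(s,a)|\le\nu\bigl((s,s']\bigr)\qquad\text{for }s<s'.
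\end{equation}
Set $A^*(s)=\{\psi(s)\}$ if $s$ is an anchor, and $A^*(s)=A(s)$ otherwise. If $s_0$ is not a boundary, every limit point of $\psi(s)$ as $s\to s_0$ lies in $A^*(s_0)$. At an anchor this holds by continuity of $\psi$, and elsewhere it follows from \eqref{eq:bv}.

Let $u^+(\theta,s)$ and $u^-(\theta,s)$ be the maximum and the minimum of $u(\theta,\cdot)$ on $A^*(s)$. Put
\[
\Delta^\pm(\theta)=u^\pm(\theta,l)+u^\pm(\theta,r)-2c(\delta)-2W_\psi(\theta,\delta).
\]
It suffices to show that $\Delta^+\le0\le\Delta^-$ at almost every free state. Indeed, this forces $u^+=u^-$ at both endpoints and $\Delta^\pm=0$, which gives continuity and \eqref{eq:foc}.

Suppose $\Delta^+>0$ on a set of free states with positive probability. The anchors are countable, so we may assume that on this set each of $l$ and $r$ either is constant or avoids all anchors. By Lusin's theorem, there is a compact subset $E_0$ with positive probability on which $\delta$, $u^+(\theta,l(\theta))$ and $u^+(\theta,r(\theta))$ are continuous. Take $\theta_0$ in the support of $F|_{E_0}$, and let $\gamma=\Delta^+(\theta_0)>0$. For a small $\sigma>0$, define
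\[
E=E_0\cap[\theta_0-\sigma,\theta_0+\sigma],\qquad D=l(E)\cup r(E).
\]
The set $D$ is compact. Let $D_\eps$ be its closed $\eps$-neighborhood, and let $x(s)$ be the point of $D$ nearest to $s$ (the smaller one in case of a tie). Let $a^+(s)$ maximize $u(\theta_0,\cdot)$ on $A^*(s)$. Define $\psi_\eps(s)=a^+(x(s))$ on $D_\eps$, and $\psi_\eps=\psi$ elsewhere.

\smallskip
$(i)$ \emph{Changing the rule costs $o(\eps)$.} The loss is $\int_{D_\eps}[M(s,\psi(s))-M(s,\psi_\eps(s))]\,ds$. The integrand vanishes on $D$. Let $s\in D_\eps$ lie in a component $B$ of $\R\setminus D$. If $x(s)$ is not an anchor, then \eqref{eq:bv} bounds the integrand by $2\nu(B\cap D_\eps)$. Each $B\cap D_\eps$ has length at most $2\eps$. These signals therefore contribute at most $4\eps\,\nu(D_\eps\setminus D)$ in total. This is $o(\eps)$, because $D_\eps\setminus D$ decreases to the empty set.

The set $D$ contains at most two anchors, and $\psi$ is continuous at them. If $x(s)=z$ is one of them, the integrand is at most $\int|u(\theta,\psi(s))-u(\theta,\psi(z))|\,d\mu$, which tends to zero as $s\to z$. These signals also contribute $o(\eps)$.

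\smallskip
$(ii)$ \emph{Widening the noise on $E$ gains a multiple of $\eps$.} Let $\theta\in E$ and $\delta(\theta)\le x\le\delta(\theta)+\eps$. For small $\sigma$ and $\eps$, the action $\psi_\eps(\theta+x)$ equals $a^+(r(\theta'))$ for some $\theta'\in E$. As $\sigma$ and $\eps$ tend to zero, its payoff in state $\theta$ tends to $u^+(\theta_0,r(\theta_0))$, uniformly in $\theta$ and $x$. This follows from the choice of $E_0$ and the uniform continuity of $u$ on compact sets. The same holds at the left endpoint. Also, the Lebesgue measure of $D_\eps$ tends to zero, so $W_{\psi_\eps}(\theta,\delta(\theta))$ tends to $W_\psi(\theta_0,\delta(\theta_0))$ uniformly on $E$.

We can thus fix $\sigma$ such that, for all small $\eps$, the integrand in \eqref{eq:widen} under $\psi_\eps$ is at least $\gamma/2$. Raising $\delta$ by $\eps$ on $E$ is feasible for small $\eps$, and it gains at least $\eps\gamma F(E)/(4b)$.

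\smallskip
Together, $(i)$ and $(ii)$ contradict optimality. If $\Delta^-<0$ with positive probability, the same argument applies with minimizers in place of maximizers, and with $\delta$ lowered by $\eps$ on $E$.
\end{proof}

The proofs of Theorems \ref{thm:inv} and \ref{thm:anchor} share two constructions.

\medskip
\noindent\emph{Relabeling signals.} Let $\xi$ be a bounded Lipschitz function. For small $|\eps|$, the map $T(s)=s+\eps\xi(s)$ is an increasing bi-Lipschitz bijection. It sends $[l,r]$ to the interval with center $y=\theta+\eps\zeta(\theta)$ and half-length $\delta+\eps\eta$, where
\[
\zeta=\tfrac12\bigl(\xi(r)+\xi(l)\bigr),\qquad\eta=\tfrac12\bigl(\xi(r)-\xi(l)\bigr).
\]
We give state $y$ the noise-level $\delta(\theta)+\eps\eta(\theta)$ and use the rule $\psi\circ T^{-1}$. Define
\[
U(\theta,y)=\frac1{2\delta}\int_l^rw(y,s)\,ds-C(\delta),\qquad
p(\theta,y,s)=\frac{w(y,s)-U(\theta,y)-c(\delta)}{2\delta},
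\]
where $\delta$, $l$ and $r$ are evaluated at $\theta$. A change of variables, together with $\int_l^r\xi'\,ds=2\eta$, shows that the new net payoff in state $y$ is exactly
\begin{equation}\label{eq:relabel}
U(\theta,y)+\frac{\eps\delta\int_l^rp(\theta,y,s)\,\xi'(s)\,ds+\int_\delta^{\delta+\eps\eta}[c(\delta)-c(x)]\,dx}{\delta+\eps\eta}.
\end{equation}
The last integral equals $\frac12|c'(\delta)|\eta^2\eps^2+o(\eps^2)$. In this notation, \eqref{eq:foc} reads $p(\theta,\theta,l)+p(\theta,\theta,r)=0$.

\medskip
\noindent\emph{Alternating bumps.} For $0<h<1/4$, let $\chi_h$ be a smooth function with $\chi_h(v+1)=-\chi_h(v)$. We require its restriction to $[-\frac12,\frac12]$ to be nonnegative, even, unimodal and supported in $[-h,h]$, with $\int_{-1/2}^{1/2}\chi_h^2=1$. Let $\omega$ be uniform on $[0,1]$, and write $\E$ for expectation over $\omega$. Then
\[
\E\bigl[\chi_h(v+\omega)\chi_h(v'+\omega)\bigr]=R_h(v-v'),
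\]
where $R_h$ is smooth and even, with $R_h(0)=1$ and $R_h(v+1)=-R_h(v)$. A convolution of even unimodal functions is even and unimodal. So $R_h$ is nondecreasing on $[-1,0]$, and it vanishes on $[-1+2h,-2h]$. Also $R_h(1)=-1$ and $R_h'(1)=0$.

\begin{proof}[\textup{\textbf{Proof of Theorem \ref{thm:inv}}}]
Suppose $P=\int H_t\,m(dt)$ is optimal, with optimal rule $\psi$. Since $V_F(P)=\int V_F(H_t,\psi)\,m(dt)$, the experiment $H_t$ is optimal for $m$-almost every $t$. It therefore suffices to show that $\delta\equiv t\in(\lb,b)$ is not optimal. If all levels in $(0,\infty)$ are allowed, the same reduction applies, and we may then choose any $\lb<t<b$.

Suppose that $\delta\equiv t$ belongs to an optimal pair $(\delta,\psi)$. There are no anchors, because $F$ is atomless. Hence every state is free.

Relabel with $\xi(s)=\chi_h(s/(2t)+\omega)$. Then $\zeta=0$ and $\eta=\xi(r)$, and the new experiment is feasible for small $|\eps|$. Write $p(s)=p(\theta,\theta,s)$, and note that $|p|$ is bounded by a constant times $\bar u(\theta)$. By \eqref{eq:relabel}, the new value has a second-order expansion in $\eps$, whose $\eps^2$-coefficient is
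\[
Q=\int\Bigl[\frac{|c'(t)|}{2t}\,\eta^2-\frac\eta t\int_l^rp(s)\,\xi'(s)\,ds\Bigr]dF(\theta).
\]
Optimality requires $Q\le0$ for all $h$ and $\omega$. Averaging over $\omega$ gives
\[
\E Q=\frac{|c'(t)|}{2t}-\frac1t\int\Bigl[\int_l^rp(s)\,d_sR_h\Bigl(\frac{s-r}{2t}\Bigr)\Bigr]dF(\theta).
\]
The integrator is a positive measure with mass one within $4th$ of $l$, mass one within $4th$ of $r$, and no other mass. By Lemma \ref{lm:free}, as $h\to0$ the inner integral tends to $p(l)+p(r)=0$ for almost every $\theta$. Dominated convergence gives $\E Q\to|c'(t)|/(2t)>0$, a contradiction.
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Theorem \ref{thm:anchor}}}]
Let $(\delta,\psi)$ be an optimal pair with $\delta$ interior and monotone on $I$. Suppose that no interval $J$ as in the statement exists. Then $l$ and $r$ are strictly increasing on $I$. We show that \eqref{eq:long} fails.

This is immediate if $|I|\le12b$. So let $I=[0,L]$ with $L>12b$, and put $I_0=[3b,L-3b]$. On $I$, the function $\delta$ is $1$-Lipschitz, and almost everywhere $l',r'\ge0$ and $l'+r'=2$. States outside $I$ have no endpoints in $(b,L-b)$, so that interval contains no anchor. All states in $I_0$ are therefore free.

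\smallskip
$(i)$ \emph{The second variation.} Relabel with a Lipschitz $\xi$ that vanishes outside $[4b,L-4b]$. Then $\zeta$ and $\eta$ are Lipschitz and vanish outside $I_0$, and states outside $I_0$ are unaffected. For small $|\eps|$, the map $\theta\mapsto\theta+\eps\zeta(\theta)$ is a bi-Lipschitz bijection of $I_0$. The new levels are feasible, because $\delta(I)$ is a compact subset of $(\lb,b)$. Put
\[
\Gamma(\theta,y)=f(y)U(\theta,y),\qquad q(\theta,y,s)=f(y)p(\theta,y,s),\qquad\rho(\theta,y)=\int_l^rq(\theta,y,s)\,\xi'(s)\,ds.
\]
The contribution of $I_0$ to the new value is the integral over $\theta\in I_0$ of \eqref{eq:relabel} multiplied by $f(y)(1+\eps\zeta')$, where $y=\theta+\eps\zeta$. By Assumption \ref{ass:smooth} it has a second-order expansion in $\eps$, whose $\eps^2$-coefficient is
\[
Q=\int_{I_0}\Bigl[\frac{f|c'(\delta)|}{2\delta}\eta^2-\frac{\eta\rho}\delta+\zeta\rho_y+\zeta'\rho+\tfrac12\Gamma_{yy}\zeta^2+\Gamma_y\zeta\zeta'\Bigr]d\theta .
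\]
Here and below, subscripts denote partial derivatives, and everything is evaluated at $y=\theta$. Optimality requires $Q\le0$.

\smallskip
$(ii)$ \emph{Integration by parts.} Let $q^r=q(\theta,\theta,r)$. By Lemma \ref{lm:free}, for almost every $\theta\in I_0$ the function $q(\theta,\theta,\cdot)$ is continuous at both endpoints and equals $-q^r$ at $l$. Differentiating in the first argument therefore gives, almost everywhere,
\[
\Gamma_\theta=q^r(r'+l')=2q^r,\qquad
q_\theta=-\frac{\delta'}\delta\,q-\frac{2q^r+fc'(\delta)\delta'}{2\delta}.
\]
In particular, $q_\theta$ is also continuous in $s$ at both endpoints. The function $\theta\mapsto\rho(\theta,\theta)$ is Lipschitz. Its derivative is almost everywhere
\[
\rho_y+\int_l^rq_\theta\,\xi'\,ds+q^r\bigl[(\xi\circ r)'+(\xi\circ l)'\bigr]=\rho_y+\int_l^rq_\theta\,\xi'\,ds+2q^r\zeta' .
\]
Integrating the term $\zeta'\rho$ by parts, we obtain
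\begin{equation}\label{eq:Q}
Q=\int_{I_0}\Bigl[\frac{f|c'(\delta)|}{2\delta}\eta^2-\frac\eta\delta\int_l^rq\,\xi'\,ds-\zeta\int_l^rq_\theta\,\xi'\,ds+\tfrac12\Gamma_{yy}\zeta^2+(\Gamma_y-2q^r)\zeta\zeta'\Bigr]d\theta .
\end{equation}
For $\theta\in I_0$ and $s\in[l,r]$, the signal $s$ has positive density. The action $\psi(s)$ is thus optimal for a posterior supported on $[s-b,s+b]\subset[\theta-2b,\theta+2b]$. By Assumption \ref{ass:smooth},
\begin{equation}\label{eq:bounds}
|q|+|q_\theta|+|\Gamma_y|+|\Gamma_{yy}|\le\Lambda_1\bigl(f+|f'|+|f''|\bigr),
\end{equation}
where $\Lambda_1$ depends only on $K$, $c$, $\lb$ and $b$.

\smallskip
$(iii)$ \emph{A scale on which all noise intervals have length one.} For this step only, extend $\delta|_I$ by constants on both sides of $I$. Then $l$ and $r$ become increasing homeomorphisms of $\R$, and $\phi=r\circ l^{-1}$ satisfies $\phi(s)\ge s+2\lb$. Let $\tau$ map $[0,\phi(0)]$ affinely onto $[0,1]$, and extend it by Abel's equation $\tau\circ\phi=\tau+1$. The function $\tau$ is continuous and strictly increasing, and $\tau(r)-\tau(l)=1$.

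Since $\tau$ need not be Lipschitz, we mollify it. Choose smooth nondecreasing functions $\tau_h$ that converge to $\tau$ uniformly on $I$ as $h\to0$, and let $d_h=\tau_h(r)-\tau_h(l)$. Because $R_h(1)=-1$ and $R_h'(1)=0$, we can make the convergence so fast that
\begin{equation}\label{eq:fast}
\sup_{I_0}\bigl(|1+R_h(d_h)|+|R_h'(d_h)|\bigr)\to0 .
\end{equation}
The total variation of $d_h$ on $I_0$ is at most $2(\tau_h(L)-\tau_h(0))$, which stays bounded.

\smallskip
$(iv)$ \emph{Averaging.} Let $\alpha$ equal $1$ on $[5b,L-5b]$, equal $0$ outside $[4b,L-4b]$, and be affine on the two remaining intervals. Take
\[
\xi(s)=\alpha(s)\,\chi_h(\tau_h(s)+\omega),\qquad\bar\alpha=\tfrac12\bigl(\alpha(r)+\alpha(l)\bigr),\qquad\beta=\tfrac12\bigl(\alpha(r)-\alpha(l)\bigr).
\]
With $e_h=\frac12\alpha(l)\alpha(r)\bigl(1+R_h(d_h)\bigr)$, we have
\[
\E\eta^2=\bar\alpha^2-e_h,\qquad\E\zeta^2=\beta^2+e_h,\qquad\E[\zeta\zeta']=\beta\beta'+\tfrac12e_h' .
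\]
By \eqref{eq:fast} and the bound on the variation of $d_h$, we have $e_h\to0$ uniformly and $\int_{I_0}|e_h'|\to0$.

Now fix $\theta$, and let $g$ be bounded on $[l,r]$ and continuous at both ends. Then
\[
\E\Bigl[\xi(r)\int_l^rg\,\xi'\,ds\Bigr]=\alpha(r)\int_l^rg\,d\Phi_h,\qquad\Phi_h(s)=\alpha(s)R_h\bigl(\tau_h(s)-\tau_h(r)\bigr).
\]
The variation of $\Phi_h$ on $[l,r]$ is bounded uniformly in $\theta$ and in small $h$. On any compact subset of $(l,r)$, $\Phi_h$ vanishes for small $h$. Moreover, $\Phi_h(r)=\alpha(r)$ and $\Phi_h(l)\to-\alpha(l)$. It follows that
\[
\int_l^rg\,d\Phi_h\to\Pi(g):=\alpha(l)g(l)+\alpha(r)g(r).
\]
In the same way, $\E[\xi(l)\int_l^rg\,\xi'\,ds]\to-\alpha(l)\Pi(g)$. Hence
\[
\E\Bigl[\eta\int_l^rg\,\xi'\,ds\Bigr]\to\bar\alpha\,\Pi(g),\qquad\E\Bigl[\zeta\int_l^rg\,\xi'\,ds\Bigr]\to\beta\,\Pi(g),
\]
and both sequences are bounded by a constant times $\sup|g|$.

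\smallskip
$(v)$ \emph{Conclusion.} Apply these limits to \eqref{eq:Q}, with $g=q$ and $g=q_\theta$. Since $\Pi(q)=2\beta q^r$, dominated convergence yields
\[
0\ge\lim_{h\to0}\E Q=\int_{I_0}\Bigl[\frac{f|c'(\delta)|}{2\delta}\bar\alpha^2+\beta\Bigl(-\frac{2\bar\alpha q^r}\delta-\Pi(q_\theta)+\tfrac12\Gamma_{yy}\beta+(\Gamma_y-2q^r)\beta'\Bigr)\Bigr]d\theta .
\]
On $I\setminus I^\partial$ we have $\bar\alpha=1$ and $\beta=0$. On $I_0$ we have $|\bar\alpha|\le1$, $|\beta|\le1$ and, almost everywhere, $|\beta'|\le1/b$. Let $\kappa=\min_{[\lb,b]}|c'|>0$. By \eqref{eq:bounds},
\[
\frac\kappa{2b}\,F(I\setminus I^\partial)\le\Lambda_2\int_{I^\partial}\bigl(f+|f'|+|f''|\bigr)\,d\theta,
\]
where $\Lambda_2$ depends only on $K$, $c$, $\lb$ and $b$. Thus \eqref{eq:long} fails for $\Lambda=1+2b\Lambda_2/\kappa$.
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Corollary \ref{cor:jump}}}]
Assumption \ref{ass:smooth} holds on every subinterval of $[-N,N]$, with $K=\max\{4b^2,4b,2\}$. Put $L=12b\Lambda+5b$. Given an interval $I$ of length $L$ as in the statement, remove a piece of length $2b$ from each end and apply Theorem \ref{thm:anchor} to the remainder. We obtain an anchor $z$ such that $[z-b,z+b]\subset I$.

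The set $S=\{l<z<r\}$ has positive probability. By monotonicity, the set $S_-=\{r=z\}$ lies below $S$, and the set $S_+=\{l=z\}$ lies above $S$. At least one of $S_-$ and $S_+$ has positive probability. Near $z$, the rule $\psi$ is the posterior mean. Its left limit at $z$ is the $\mu$-mean of $S_-\cup S$, and its right limit is the $\mu$-mean of $S\cup S_+$. The second is strictly larger than the first.
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Theorem \ref{thm:finite}}}]
We must show that the free states have probability zero. Otherwise, some free state $\theta$ satisfies the conclusions of both Lemma \ref{lm:exist} and Lemma \ref{lm:free}. The function $w(\theta,\cdot)$ takes finitely many values and is continuous at $l$ and $r$. It is therefore constant near each of them. For small $e>0$, equations \eqref{eq:foc} and \eqref{eq:widen} give
\[
W_\psi(\theta,\delta+e)-W_\psi(\theta,\delta)=\frac1{\delta+e}\int_\delta^{\delta+e}[c(\delta)-c(x)]\,dx>0 .
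\]
This contradicts Lemma \ref{lm:exist}.
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Proposition \ref{prop:flat}}}]
Write $\langle\cdot\rangle$ for the average over a period, and let
\[
G_j(s)=\int x^j\,\frac{\mathbf 1\{|x|<\delta(s+x)\}}{2\delta(s+x)}\,dx,\qquad j=0,1.
\]
Away from the ends of $[-N,N]$, the posterior mean is $s+G_1/G_0$. The ends contribute $O(1/N)$ to the value. Since the noise has second moment $\delta^2/3$,
\[
\bar V(\delta)=-\langle\Omega(\delta)\rangle+\langle G_1^2/G_0\rangle,\qquad\text{where }\Omega(v)=v^2/3+C(v).
\]
We have $\Omega'(t)=0$ and $(v\Omega(v))''=2v+c'(v)$, so $\Omega''(t)=2+c'(t)/t$.

For $\delta=t+\eps\eta$, the integration in $G_j$ runs between the limits $\pm(t+\eps\eta(s\pm t))+O(\eps^2)$. Thus $G_0=1+O(\eps)$ and
\[
G_1(s)=\eps\Bigl[\frac{\eta(s+t)-\eta(s-t)}2-\frac1{2t^2}\int_{-t}^tx\,\eta(s+x)\,dx\Bigr]+O(\eps^2),
\]
uniformly in $s$. The operator in brackets multiplies $e^{iks}$ by $i\varphi(kt)$. Parseval's identity gives the stated expansion.

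It remains to show that $|\varphi|<1$ everywhere and that $\sup|\varphi|=1$. The function $\varphi$ is odd. On $[0,1]$ we have $0\le\varphi(y)\le\sin y<1$. For $y>1$, we have $\varphi(y)=(1-y^{-2})\sin y+y^{-1}\cos y$, so $\varphi(y)^2\le1-y^{-2}+y^{-4}<1$. Along $y=(j+\frac12)\pi$, $j\to\infty$, we have $|\varphi(y)|=1-y^{-2}\to1$.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Achim, P. and K. Ozbek (2025). Flexible learning via noise reduction. arXiv preprint, March 2025.
\item Aliprantis, C. D. and K. C. Border (2006). \emph{Infinite Dimensional Analysis}, 3rd ed. Springer.
\item Carlsson, H. and E. van Damme (1993). Global games and equilibrium selection. \emph{Econometrica} 61.
\item Clausen, A. and C. Strub (2020). Reverse calculus and nested optimization. \emph{Journal of Economic Theory} 187.
\item Gray, R. M. and T. G. Stockham (1993). Dithered quantizers. \emph{IEEE Transactions on Information Theory} 39.
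\item H\'ebert, B. and M. Woodford (2021). Neighborhood-based information costs. \emph{American Economic Review} 111.
\item Huttenlocher, J., L. V. Hedges and S. Duncan (1991). Categories and particulars: Prototype effects in estimating spatial location. \emph{Psychological Review} 98.
\item Jung, J., J. H. Kim, F. Mat\v ejka and C. A. Sims (2019). Discrete actions in information-constrained decision problems. \emph{Review of Economic Studies} 86.
\item Kleiner, A., B. Moldovanu, P. Strack and M. Whitmeyer (2024). The extreme points of fusions. arXiv:2409.10779.
\item Morris, S. and M. Yang (2022). Coordination and continuous stochastic choice. \emph{Review of Economic Studies} 89.
\item Sims, C. A. (2003). Implications of rational inattention. \emph{Journal of Monetary Economics} 50.
\item Stapmanns, J., C. Dias, L. Eilers, T. K\"uhn and J.-P. Pfister (2025). Phase transitions of the additive uniform noise channel with peak amplitude and cost constraint. arXiv:2510.12427.
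\item Warga, J. (1972). \emph{Optimal Control of Differential and Functional Equations}. Academic Press.
\item Zhang, J. (2026). A costly-information foundation for psychometric curves. arXiv:2608.05444.
\end{list}

\end{document}
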